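# The Exact Value of Federated Learning for Fairness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a fair classifier be obtained by combining models that were each trained to be fair on one client? Zeng, Chen and Lee showed that averaging such models can be strictly less fair than federated training under local fairness constraints. Their theorem assumes that all clients have the same group proportions, and they left the general case open. We settle it with optimal constants, for any number of clients, any client sizes and any group proportions. The largest possible advantage of federated training is an explicit constant $E>0$, and its largest possible disadvantage is a total variation distance $T$. In particular, it is never the less fair method if and only if the proportions agree. We then extend the separation from averaging to every accurate rule for aggregating local models. For equal sizes and proportions, we give an aggregator that matches this lower bound.

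## 1 Introduction

Demographic parity asks a classifier to accept two groups at the same rate. When the data belong to several institutions, each can enforce parity on its own population, but the goal is parity on the pooled population. Zeng, Chen and Lee [1] introduced a framework for comparing two approaches to this problem.

**Local fair training with an ensemble (LFT+Ensemble).** Each client trains its most accurate model subject to a local disparity budget. The server averages the predictions.

**Local fair training with FedAvg (LFT+FedAvg).** The clients train one model together, and each imposes its local budget on that model.

**Goal and Main Contributions.** The main theorem of [1] (Theorem 3 there) compares the lowest global disparities that the two methods reach over all budgets. It shows that LFT+FedAvg reaches zero while LFT+Ensemble does not, provided that all clients have the same group proportions and the feature distributions satisfy a sufficient condition. Remark 2 of [1] poses the case of unequal proportions as an open problem and conjectures that the separation extends. We ask:

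> *For arbitrary group proportions, exactly how much fairness can federated training gain or lose?*

Averaging is only one way to use local models, so we also ask:

> *Does the gain survive if the server aggregates the local models as well as possible?*

Our contributions are as follows.

- We prove the separation for **all** client sizes and group proportions, already with Gaussian features, and determine its **optimal size** $E$ (Proposition 2, Theorem 3).
- We show that the ordering **reverses** on some distributions whenever the proportions differ, and determine the optimal size $T$ of the reversal (Theorem 5).
- We extend the separation to **general aggregators**. Against rules that know the distributions and need only respect unanimous local decisions, the optimal gap is $T$ (Theorem 3). Against accurate rules that see only the local models, a constant gap always remains (Theorem 7). For $I$ clients with equal sizes and proportions, this gap is exactly $(I-1)/(3I)$ (Theorem 8).

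## 2 Related work

**Model Fairness.** Menon and Williamson [2] showed that optimal fair classifiers use group-dependent thresholds. Lemma 9 restates this fact in the parametrization of [1]. Grgić-Hlača et al. [3] studied random ensembles on a single population and observed that opposite biases can cancel.

**Federated Learning.** FedAvg is due to McMahan et al. [4]. Aggregating fully trained local models is a form of one-shot federated learning [5].

**Federated Fair Learning for Group Fairness.** The closest work is [1]. We take from it the two optimization problems and the idea of evaluating each client's threshold rule on the other clients.

Wang et al. [6, Theorem 4.6] bound the global disparity of a given classifier by its largest local disparity plus a heterogeneity coefficient. Our elementary bound $D_{\rm Avg}\le T$ is a variant of theirs. Hamman and Dutta [7] characterize when local fairness implies global fairness. Duan et al. [8] and Zhang et al. [9] describe optimal classifiers under simultaneous local and global constraints. Xue and Yu [10] study fair federated classification under differential privacy.

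These later results concern a given classifier or a procedure that enforces the global constraint directly. To our knowledge, they do not settle the comparison left open in [1] or bound general aggregators of locally fair models.

## 3 Analysis of local aggregation & LFT+FedAvg

We first determine the largest advantage of each method over the other, and then consider arbitrary aggregators. Proofs are in Appendix A.

**Problem Setting.** There are $I\ge2$ clients. Client $i$ holds a fraction $w_i>0$ of the population. On that client, the sensitive attribute is $a\sim\mathrm{Bern}(q_i)$ with $0<q_i<1$.

An *instance* consists of feature laws $P_a^{(i)}$ on $\mathbb R$ with positive densities, and a strictly increasing function $\eta$ such that $y\sim\mathrm{Bern}(\eta(x))$ given $(x,a,i)$. This is the population model of [1], with unequal sizes allowed. Positivity makes the local models unique almost everywhere. All our examples use the logistic $\eta$.

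Put $\bar q=\sum_iw_iq_i$ and $q_*=\min(\bar q,1-\bar q)$. The shares of the two groups held by client $i$ are
$$\alpha_i=\frac{w_i(1-q_i)}{1-\bar q},\qquad \beta_i=\frac{w_iq_i}{\bar q}.$$
A classifier $f(x,a)\in[0,1]$ gives the probability of acceptance. Let $u_i(f)$ and $v_i(f)$ be its acceptance rates for groups 0 and 1 on client $i$. Define
$$\mathrm{MD}_i=u_i-v_i,\qquad \mathrm{MD}=\sum_i(\alpha_iu_i-\beta_iv_i),\qquad \mathrm{Disp}=|\mathrm{MD}|.$$
Let $f^*=\mathbf 1[\eta>1/2]$ be the Bayes classifier. We write $\mathrm{Exc}(f)$ for the error of $f$ minus that of $f^*$, and $\mathrm{Exc}_i(f)$ for the same quantity on client $i$.

**LFT+Ensemble Optimization.** The *local model* $f_i^\varepsilon$ minimizes $\mathrm{Exc}_i(f)$ subject to $|\mathrm{MD}_i(f)|\le\varepsilon$. Define
$$D_{\rm Ens}=\min_{\boldsymbol\varepsilon\in[0,1]^I}\mathrm{Disp}\Big(\sum_iw_if_i^{\varepsilon_i}\Big).$$

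We also consider a stronger competitor. Let $D_{\rm Una}$ be the least disparity of a classifier satisfying
$$\min\{f^*,f_1^0,\dots,f_I^0\}\le f\le\max\{f^*,f_1^0,\dots,f_I^0\}.$$
Every local model lies between these bounds (Lemma 9). Thus $f$ need only agree with the local models where all of them, at all budgets, are unanimous. The class contains all weighted averages, majority votes and input-dependent mixtures, even those chosen with full knowledge of the instance.

**LFT+FedAvg Optimization.** Following [1], we model LFT+FedAvg by the program
$$\min_f\ \mathrm{Exc}(f)\quad\text{s.t.}\quad |\mathrm{MD}_i(f)|\le\varepsilon_i\ \text{ for all }i.\tag{Avg}$$
Solutions exist by weak-\* compactness. Let $D_{\rm Avg}$ be the infimum of their disparities over all $\boldsymbol\varepsilon\in[0,1]^I$. None of our results depends on how ties between solutions are broken.

### 3.1 LFT+FedAvg can outperform LFT+Ensemble for all group proportions

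We begin with a formula that holds on every instance.

**Lemma 1 (Exact fairness range of LFT+Ensemble).** *Let $M_*=\mathrm{MD}(f^*)$ and $M_j=\mathrm{MD}(f_j^0)$. Then*
$$D_{\rm Ens}=\max\Big\{0,\ \sum_jw_j\min(M_*,M_j),\ -\sum_jw_j\max(M_*,M_j)\Big\}.$$

For equal $q_i$ we have $D_{\rm Avg}=0$. In that case Lemma 1 replaces the sufficient condition of [1] by a necessary and sufficient one. The next result removes the assumption of equal proportions within the Gaussian family studied there.

**Proposition 2 (Gaussian separation).** *For all $w,q$ and $\delta>0$, there is an instance with Gaussian feature laws such that*
$$D_{\rm Avg}=0,\qquad D_{\rm Ens}\ge\tfrac12\Big(1-\sum_iw_i^2\Big)-\delta.$$

To state the optimal gaps, define for $t\in[0,\infty)^I$
$$b_i=\frac{t_i}{1-q_i},\qquad c_i=\frac{t_i}{q_i},\qquad X_i=\sum_{j:\,b_j\ge b_i}w_j,\qquad Y_i=\sum_{j:\,c_j\ge c_i}w_j.$$
Set
$$E=1-\min_t\sum_i\min\{\alpha_iX_i,\ \beta_iY_i\},\qquad T=\frac12\sum_i|\alpha_i-\beta_i|=\frac{\sum_iw_i|q_i-\bar q|}{2\bar q(1-\bar q)}.$$
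Both constants depend only on $w$ and $q$. The minimum ranges over finitely many values, since only the orderings of the $b_i$ and the $c_i$ matter.

**Theorem 3 (Exact value of federated learning for fairness).** *Fix any $w$ and $q$. Every instance satisfies*
$$D_{\rm Ens}\le E,\qquad D_{\rm Una}\le T,\qquad D_{\rm Avg}\le T.$$
*For every $\delta>0$:*

*(a) some instance has $D_{\rm Avg}=0$ and $D_{\rm Ens}\ge E-\delta$;*

*(b) some instance has $D_{\rm Avg}=0$ and $D_{\rm Una}\ge T-\delta$.*

*In both cases, LFT+FedAvg attains zero disparity with excess error at most $\delta$.*

**Proposition 4 (Closed forms).** *Always $E\ge\frac12(1-\sum_iw_i^2)$, with equality when all $q_i$ are equal. If $w_i=1/I$ and $q_1<\dots<q_I$, then*
$$E=1-\frac1I\min_{0\le k\le I}\Big[\sum_{i\le k}(k+1-i)\beta_i+\sum_{i>k}(i-k)\alpha_i\Big].$$

**Example 1.** For clients of equal size we obtain the following values.

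| $q$ | $E$ | $T$ |
|---|---|---|
| $(0.5,\,0.5)$ | $1/4$ | $0$ |
| $(0.49,\,0.51)$ | $0.51$ | $0.02$ |
| $(0.3,\,0.7)$ | $0.7$ | $0.4$ |
| $(0.5,\,0.5,\,0.5)$ | $1/3$ | $0$ |
| $(0.3,\,0.5,\,0.7)$ | $31/45$ | $4/15$ |

For the first row, [1] gives an example with a gap of about $0.21$.

**Remark 1.** The optimal gap is discontinuous in $q$. For equal sizes and proportions it is $(I-1)/(2I)$. As distinct $q_i$ approach a common value in $(0,1)$, it tends instead to
$$\frac{I-1}{2I}+\frac{\lfloor I^2/4\rfloor}{I^2}.$$
With equal proportions, all local models lie on one ordered path. With unequal proportions, two clients can correct their biases through different groups, so that neither correction helps the other client.

**Remark 2.** For equal proportions, $D_{\rm Una}=0$ on every instance. A server that knows the instance can therefore remove the gap of [1] by aggregating differently. Part (b) shows that for unequal proportions, no rule respecting unanimity can do so in general.

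### 3.2 LFT+FedAvg can be strictly worse than LFT+Ensemble

**Theorem 5 (Exact size of the reversal).** *For all $w,q$ and $\delta>0$, some instance has $D_{\rm Ens}=0$ and $D_{\rm Avg}\ge T-\delta$. On it, LFT+Ensemble attains zero disparity with excess error at most $\delta$.*

Theorems 3 and 5 together give the full comparison.

**Corollary 6.** *For all $w$ and $q$, every instance satisfies*
$$-T\le D_{\rm Ens}-D_{\rm Avg}\le E,$$
*and neither constant can be improved. The inequality $D_{\rm Avg}\le D_{\rm Ens}$ holds on all instances if and only if all $q_i$ are equal.*

**Remark 3.** Centralized fair learning always reaches zero disparity, so its largest advantage over LFT+FedAvg is also exactly $T$. The formal version of this separation in [1] assumes that each client holds a single group.

### 3.3 No aggregator of local models matches LFT+FedAvg

We now drop the unanimity requirement. An *aggregator* receives $w$, $q$, $\eta$ and the local models $f_i^\varepsilon$ for all $i$ and $\varepsilon$. It may be randomized and may output any classifier. Constant classifiers are fair, so a lower bound must involve accuracy.

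**Theorem 7 ((informal) A gap for every aggregator).** *For all $w,q$ there is an explicit $\kappa>0$ with the following property. There are two instances on which zero-budget LFT+FedAvg has arbitrarily small disparity and excess error. Every aggregator with vanishing excess error on both has expected disparity at least $\kappa/3-o(1)$ on one of them. For equal sizes, $\kappa\ge1-1/(Iq_*)$. If the proportions are also equal, $\kappa=1-1/I$.*

Theorem 12 is the formal version.

## 4 Proposed Algorithm: Hedged Ensemble

Can the bound of Theorem 7 be attained? We show that it can when $w_i=1/I$ and all $q_i$ are equal.

In this case the local models belong to a single family of threshold rules, $f_i^\varepsilon=h_{t_i(\varepsilon)}$ (Appendix A.1). Put $g(t)=\mathrm{MD}(h_t)$. The server can evaluate $g$ at the mildest local correction, but can only bound it at the strongest one. It mixes these two models so that the resulting interval of uncertainty is centered near zero.

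**Algorithm 1: Hedged Ensemble$(\gamma)$**, for $\gamma\in[0,1]$.

1. Receive the maps $\varepsilon\mapsto t_i(\varepsilon)$. If $g(0)<0$, swap the names of the groups.
2. Set $r_i=\max\{0,t_i(\gamma)\}$, $t_-=\min_ir_i$ and $t_+=\max_ir_i$.
3. Set $m=g(t_-)$, $\kappa=1-1/I$ and $\lambda=2m/(2m+\kappa)$.
4. Output $f=(1-\lambda)h_{t_-}+\lambda h_{t_+}$.

**Theorem 8 (Optimality of Hedged Ensemble).** *Assume equal sizes and proportions, and let $f^\circ$ solve (Avg) with zero budgets. On every instance, Algorithm 1 satisfies*
$$\mathrm{Disp}(f)\le\frac{I-1}{3I}+2\gamma,\qquad\text{and, if }\gamma>0,\qquad \mathrm{Exc}(f)\le\frac{2I}{\gamma}\,\mathrm{Exc}(f^\circ).$$

On instances with $\mathrm{Exc}(f^\circ)\le\delta$, take $\gamma=\sqrt\delta$. As $\delta\to0$, the excess error vanishes and the disparity bound tends to $(I-1)/(3I)$, matching Theorem 7. The proof is in Appendix B.

## 5 Conclusions

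**Summary.** We determined the largest fairness advantage of LFT+FedAvg over LFT+Ensemble, and of LFT+Ensemble over LFT+FedAvg, for arbitrary client sizes and group proportions. The separation conjectured in [1] always occurs on some instances, but a universal ordering requires equal proportions. A constant gap also remains against every accurate aggregator of local models.

**Open questions.** **(Theory)** Our results concern the population limit. The extremal instances in Theorems 3, 5 and 7 place much of their mass near the decision boundary, and the optimal constants under a margin condition remain open. **(Algorithm)** We do not know the optimal aggregator for unequal sizes or proportions. Theorem 7 also does not cover one-round protocols that send additional statistics.

## A Appendix: Local aggregation and LFT+FedAvg analysis

We describe the local models in A.1 and prove the upper bounds in A.2. Section A.3 converts finite constructions into instances, and A.4–A.6 apply it.

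Since $\eta$ is injective, we replace the feature by the *score* $s=2\eta(x)-1$, whose laws have no atoms. Then
$$\mathrm{Exc}(f)=\mathbb E[s(f^*-f)]=\mathbb E\big[|s|\,|f-f^*|\big].$$
For a set $S$ of clients, write $\alpha(S)=\sum_{i\in S}\alpha_i$, and similarly $\beta(S)$. Note that
$$\alpha_i-\beta_i=\frac{w_i(\bar q-q_i)}{\bar q(1-\bar q)}.$$

### A.1 Local models

Define
$$h_{i,t}(s,0)=\mathbf 1\Big[s>\frac t{1-q_i}\Big],\qquad h_{i,t}(s,1)=\mathbf 1\Big[s>-\frac t{q_i}\Big],\qquad g_i(t)=\mathrm{MD}_i(h_{i,t}).$$
The function $g_i$ is continuous and nonincreasing, with $g_i(\pm1)=\mp1$. Let $t_i(\varepsilon)$ be the point closest to zero at which $|g_i|\le\varepsilon$.

**Lemma 9 (cf. [1, 2]).** *Up to null sets, $f_i^\varepsilon=h_{i,t_i(\varepsilon)}$, and the local models of client $i$ are exactly the $h_{i,t}$ with $t$ between $0$ and $t_i(0)$. If $t\ge0$ and $g_i(t)\le0$, then each of them is at least $h_{i,t}$ on group 0 and at most $h_{i,t}$ on group 1.*

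*Proof.* Up to a constant, $\mathrm{Exc}_i(f)+t\,\mathrm{MD}_i(f)$ equals
$$\int(t-(1-q_i)s)f(s,0)\,dP_0^{(i)}-\int(t+q_is)f(s,1)\,dP_1^{(i)}.$$
Pointwise minimization gives
$$\mathrm{Exc}_i(f)+t\,\mathrm{MD}_i(f)\ge\mathrm{Exc}_i(h_{i,t})+t\,g_i(t),\tag{1}$$
with equality only if $f=h_{i,t}$ almost everywhere.

For $t$ between $0$ and $t_i(0)$ we have $tg_i(t)\ge0$. So (1) makes $h_{i,t}$ the unique optimum for the budget $|g_i(t)|$. These budgets cover $[0,|g_i(0)|]$, and larger budgets give $f^*=h_{i,0}$. Finally, $t\ge0$ and $g_i(t)\le0$ imply $t_i(\varepsilon)\le t$ for every $\varepsilon$. ∎

*Proof of Lemma 1.* The map $t\mapsto\mathrm{MD}(h_{j,t})$ is continuous and monotone. Hence $\mathrm{MD}(f_j^\varepsilon)$ ranges over the interval with endpoints $M_*$ and $M_j$. By linearity, the mean difference of the ensemble ranges over
$$\Big[\sum_jw_j\min(M_*,M_j),\ \sum_jw_j\max(M_*,M_j)\Big].$$
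The stated formula is the distance from zero to this interval. ∎

*Proof of Proposition 2.* Order the clients so that $q_1\le\dots\le q_I$. Then $\sum_{i\le j}\beta_i\le\sum_{i\le j}w_i$ for every $j$. Choose
$$0<s_1<s_1'<s_2<\dots<s_I<s_I'<1$$
small enough that $t_j=q_js_j'$ satisfies $t_j/(1-q_j)<1/2$ for all $j$.

Give group 0 the feature law $\mathcal N(L,1)$ on every client, with $L$ so large that $\mathbb P(s>1/2)>1-\delta/2$ under this law. Give group 1 on client $i$ a Gaussian law of variance $\sigma^2$ whose mean has score $-s_i$.

The rate $u_i(h_{j,t_j})$ lies in $(1-\delta/2,1)$ and does not depend on $\sigma$. As $\sigma\to0$, we have $v_i(h_{j,t_j})\to\mathbf 1[i\le j]$. So $g_j(t_j)<0$ for small $\sigma$, and Lemma 9 gives, for every $\varepsilon$,
$$\mathrm{MD}(f_j^\varepsilon)\ge\mathrm{MD}(h_{j,t_j})\ge1-\delta-\sum_{i\le j}\beta_i\ge\sum_{i>j}w_i-\delta.$$
Averaging with weights $w_j$ proves the bound on $D_{\rm Ens}$.

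For any classifier, the rates $u_i$ are all equal. A zero-budget solution of (Avg) also has $v_i=u_i$ for all $i$, so its disparity is zero. ∎

### A.2 Upper bounds and closed forms

*Proof of the upper bounds in Theorem 3.* For every $p\in[0,1]^I$,
$$\Big|\sum_i(\alpha_i-\beta_i)p_i\Big|\le T.\tag{2}$$
A zero-budget solution of (Avg) has $u_i=v_i$ for all $i$. Thus $D_{\rm Avg}\le T$.

Reflecting the scores and complementing the labels and decisions negates all mean differences and preserves $w$ and $q$. We may therefore assume $\mathrm{MD}(f^*)\ge0$. Put
$$t_j=\max\{0,t_j(0)\},\qquad h_j=h_{j,t_j},\qquad p_j=u_j(h_j).$$
Each $h_j$ is a local model, and $p_j\le v_j(h_j)$. By the threshold form,
$$b_j\ge b_i\ \Longrightarrow\ u_i(h_j)\le p_i,\qquad c_j\ge c_i\ \Longrightarrow\ v_i(h_j)\ge p_i.$$
Consequently,
$$\begin{aligned}1-\mathrm{MD}\Big(\sum_jw_jh_j\Big)&=\sum_{i,j}w_j\big[\alpha_i(1-u_i(h_j))+\beta_iv_i(h_j)\big]\\&\ge\sum_i\big[(1-p_i)\alpha_iX_i+p_i\beta_iY_i\big]\ \ge\ 1-E.\end{aligned}$$
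The interval of ensemble mean differences thus contains a point at most $E$. It also contains $\mathrm{MD}(f^*)\ge0$. Since $E\ge0$, we get $D_{\rm Ens}\le E$.

Finally, let $f$ equal $\min_jh_j$ on group 0 and $\max_jh_j$ on group 1. Then $u_i(f)\le p_i\le v_i(f)$, so $\mathrm{MD}(f)\le T$ by (2). The class defining $D_{\rm Una}$ is convex and contains $f$ and $f^*$. Hence $D_{\rm Una}\le T$. ∎

Call $t$ *generic* if its entries are positive, the $b_i$ are distinct and the $c_i$ are distinct. A small perturbation of $t$ preserves strict inequalities, so it cannot increase any $X_i$ or $Y_i$. The minimum defining $E$ is therefore attained at a generic $t$.

*Proof of Proposition 4.* The lower bound follows from Proposition 2 and $D_{\rm Ens}\le E$. For equal $q_i$, we have $\alpha=\beta=w$ and $X_i=Y_i$. Every generic $t$ then gives $\sum_iw_iX_i=\frac12(1+\sum_iw_i^2)$.

Now let $w_i=1/I$ and $q_1<\dots<q_I$, so that $\beta_i$ increases and $\alpha_i$ decreases. For generic $t$, let $S=\{i:\beta_iY_i\le\alpha_iX_i\}$ and $k=|S|$. The numbers $IY_i$ are distinct positive integers, and so are the $IX_i$. The rearrangement inequality gives
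$$I\sum_{i\in S}\beta_iY_i\ge\sum_{i\le k}(k+1-i)\beta_i,\qquad I\sum_{i\notin S}\alpha_iX_i\ge\sum_{i>k}(i-k)\alpha_i.$$

Conversely, given $k$, choose $q_k<\theta<q_{k+1}$, with the conventions $q_0=0$ and $q_{I+1}=1$. Choose $t$ so that $c_1<\dots<c_k$ are close to $1-\theta$ and $b_{k+1}>\dots>b_I$ are close to $\theta$. Since $b_i/c_i=q_i/(1-q_i)$, these are the $k$ largest $c_i$ and the $I-k$ largest $b_i$. Hence $IY_i=k+1-i$ for $i\le k$ and $IX_i=i-k$ for $i>k$. This proves the matching bound. ∎

### A.3 From finite models to instances

A *block model* places the score laws on finitely many points $(s,a)$, called *blocks*. There are two kinds.

- The *far* blocks are $F_a^\pm=(\pm\frac12,a)$.
- The *near* blocks have scores equal to fixed nonzero multiples of a small parameter $\tau$.

Masses do not depend on $\tau$, and blocks without mass are discarded. We write laws as convex combinations of blocks.

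A classifier on a block model is a vector $z$ with entries in $[0,1]$. It is *clean* if it agrees with $f^*$ on the far blocks. Let
$$\mathcal P=\{z:\mathrm{MD}_i(z)=0\text{ for all }i\}.$$
This polytope does not depend on $\tau$. On clean vectors, $\mathrm{Exc}$ is $\tau$ times a fixed affine function.

To *smooth* the model, replace each atom at $s$ by the uniform law on $[s-\rho,s+\rho]$. Then mix every score law with the uniform law on $(-1,1)$, giving the latter weight $\rho$. With the logistic $\eta$, this defines an instance. We always fix the masses and the multiples first, then a small $\tau$, and then a small $\rho$.

For a classifier $f$ on the smoothed instance, let $\bar f$ be its vector of averages over the block intervals. The rates and excess error of $f$ differ from those of $\bar f$ by $O(\rho)$, uniformly in $f$.

**Lemma 10 (LFT+FedAvg after smoothing).**

*(i) Program (Avg) has a unique solution for each budget vector. For any $z\in\mathcal P$, its excess error is at most $\mathrm{Exc}(z)+O(\rho)$.*

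*(ii) Suppose that $z^\circ$ is the unique minimizer of $\mathrm{Exc}$ among the clean vectors of $\mathcal P$. For small fixed $\tau$, the zero-budget solution $f^\circ$ satisfies $\bar f^\circ\to z^\circ$ as $\rho\to0$.*

*(iii) Suppose also that all $q_i$ are equal, or that $\mathrm{MD}(z^\circ)<0<\mathrm{MD}(f^*)$ in the block model. Then for small $\rho$, some solution of (Avg) has disparity zero and excess error $O(\tau)+O(\rho)$.*

*Proof.* (i) For each group, partition $(-1,1)$ into finitely many intervals on which all score densities are constant. The constraints depend linearly on the averages of $f$ over these cells. Given the average on a cell, the error is uniquely minimized by accepting its highest scores. The resulting error is a strictly convex quadratic in that average. Hence (Avg) reduces to a finite-dimensional strictly convex program, and its solution is unique.

Extend $z$ to a classifier $f$ that is constant on each block interval. For small $\rho$, the remaining values can be chosen so that
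$$\int_{-1}^1f(s,0)\,ds=\int_{-1}^1f(s,1)\,ds=1.$$
Then $\mathrm{MD}_i(f)=(1-\rho)\mathrm{MD}_i(z)=0$ for all $i$. So $f$ is feasible for every budget vector, which proves the error bound.

(ii) The clean vectors form a face of $\mathcal P$ on which $\mathrm{Exc}=O(\tau)$. At the finitely many vertices outside this face, $\mathrm{Exc}$ is bounded away from zero uniformly in $\tau$. So for small $\tau$, the vector $z^\circ$ is the unique minimizer on all of $\mathcal P$. Every limit point of $\bar f^\circ$ lies in $\mathcal P$ and, by (i), is a minimizer. It therefore equals $z^\circ$.

(iii) For equal $q_i$, use $f^\circ$ and (2). Otherwise, consider the budgets $(r,\dots,r)$ with $r\in[0,1]$.

The cell averages of the solution are continuous in $r$. Indeed, let $r_n\to r$. Every limit point of the solutions at $r_n$ is feasible at $r$. The solution at $r$ becomes feasible at $r_n$ after multiplication by $\min(1,r_n/r)$, and needs no change if $r=0$. Thus every limit point is optimal at $r$, and uniqueness gives continuity.

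For small $\rho$, the mean difference is negative at $r=0$ by (ii). It is positive at $r=1$, where the solution is $f^*$. It therefore vanishes at some $r$. The error bound follows from (i). ∎

Given $t\in(0,\infty)^I$, let $z_j$ be the vector obtained from $f^*$ by reversing the decision on

- group-0 blocks with scores in $(0,\tau b_j]$, and
- group-1 blocks with scores in $[-\tau c_j,0)$.

Let $\underline z$ equal $\min_jz_j$ on group 0 and $\max_jz_j$ on group 1.

**Lemma 11 (Local models after smoothing).** *Suppose $\mathrm{MD}_j(z_j)\le0$ for every $j$. For small $\rho$, we have $g_j(\tau t_j+\rho)\le0$ for every $j$, and*
$$D_{\rm Ens}\ge\sum_jw_j\mathrm{MD}(z_j)-O(\rho),\qquad D_{\rm Una}\ge\mathrm{MD}(\underline z)-O(\rho).$$

*Proof.* For small $\rho$, the classifier $h_{j,\tau t_j+\rho}$ equals $z_j$ throughout each block interval. Its group-0 threshold exceeds its group-1 threshold, so the uniform component contributes a nonpositive amount to $g_j$. Hence $g_j(\tau t_j+\rho)\le0$.

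By Lemma 9, every local model of client $j$ is at least $z_j$ on the group-0 block intervals and at most $z_j$ on the group-1 block intervals. Both bounds follow. ∎

### A.4 Proof of Theorem 3(a) and (b)

Fix a generic $t$, a set $S$ of clients and a small $d>0$. In Cases 1 and 2 we construct a block model that satisfies the hypotheses of Lemmas 10(iii) and 11, together with
$$\sum_jw_j\mathrm{MD}(z_j)\ge1-\sum_{i\in S}\beta_iY_i-\sum_{i\notin S}\alpha_iX_i-2d,\qquad \mathrm{MD}(\underline z)\ge\alpha(S)-\beta(S)-2d.\tag{3}$$
For (a), take $t$ optimal and $S=\{i:\beta_iY_i\le\alpha_iX_i\}$. For (b), take $S=\{i:q_i\le\bar q\}$. The relevant right-hand sides of (3) are then $E-2d$ and $T-2d$, and the two lemmas give the claims for small $d,\tau,\rho$.

When all $q_i$ are equal, both choices of $S$ contain every client. So Cases 1 and 2 cover everything except possibly two clients with different proportions, which is Case 3.

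**Case 1: $|S|\ge2$.** In local training, clients in $S$ will accept more of group 1, while the others will reject group 0. We add a small overlap between clients that forces joint training to accept almost everyone.

Choose $k,l\in S$ with $c_l<c_k$. The near blocks are
$$B_i=(-\tau c_i,1)\ \ (i\in S),\qquad B_i=(\tau b_i,0)\ \ (i\notin S),\qquad Z=(-2\tau\max_ic_i,\,1).$$
Put $d_i=d(1-q_i)$ and $p_i=1-d_i$. Use the following laws, whose coefficients are positive for small $d$.

| Client | Group 0 | Group 1 |
|---|---|---|
| $i\in S\setminus\{k\}$ | $p_iF_0^++d_iF_0^-$ | $B_i$ |
| $k$ | $p_kF_0^++d_kF_0^-$ | $(p_k-d)B_k+dB_l+dd_lZ+(d_k-dd_l)F_1^-$ |
| $i\notin S$ | $B_i$ | $p_iZ+d_iF_1^-$ |

Let $z\in\mathcal P$ be clean. The first row forces $z(B_i)=p_i$ for $i\in S\setminus\{k\}$. In particular $z(B_l)=1-d_l$, so the constraint of client $k$ becomes
$$(p_k-d)\big(1-z(B_k)\big)+dd_l\big(1-z(Z)\big)=0.$$
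Thus $z(B_k)=z(Z)=1$. The last row then forces $z(B_i)=p_i$ for $i\notin S$.

Hence $\mathcal P$ has exactly one clean vector $z^\circ$, and it has $u_i=v_i=p_i$ for all $i$. Therefore
$$\mathrm{MD}(z^\circ)=d\sum_i(\alpha_i-\beta_i)q_i=-d\,\frac{\sum_iw_i(q_i-\bar q)^2}{\bar q(1-\bar q)}.$$
This is negative unless all $q_i$ are equal. Also $\mathrm{MD}(f^*)\ge1-d>0$. So Lemma 10(iii) applies.

Each $z_j$ is clean, reverses $B_j$ and rejects $Z$. Moreover, $z_k$ reverses $B_l$. Thus $\mathrm{MD}_j(z_j)=-d_j$ for $j\in S\setminus\{k\}$, and $\mathrm{MD}_j(z_j)=0$ for all other $j$. So Lemma 11 applies. Finally,
$$\begin{aligned}i\in S:&\quad u_i(z_j)\ge1-d,&&v_i(z_j)\le\mathbf 1[c_j\ge c_i]+d,\\ i\notin S:&\quad u_i(z_j)=1-\mathbf 1[b_j\ge b_i],&&v_i(z_j)=0.\end{aligned}$$
Summing gives the first inequality of (3). The second holds because $u_i(\underline z)\ge1-d$ for $i\in S$ and $v_i(\underline z)=0$ for $i\notin S$.

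**Case 2: $|S^c|\ge2$.** Consider the transformation
$$(s,y,a)\mapsto(-s,1-y,1-a),\qquad f(s,a)\mapsto1-f(-s,1-a).$$
It preserves errors and all mean differences. It replaces $q_i$ by $1-q_i$, and so exchanges $(\alpha_i,b_i,X_i)$ with $(\beta_i,c_i,Y_i)$. Apply Case 1 to the transformed parameters and the set $S^c$, and transform back. Since $\beta(S^c)-\alpha(S^c)=\alpha(S)-\beta(S)$, this gives (3).

**Case 3: $I=2$ and $q_1<q_2$.** Take $t=(q_1,(1-\gamma)q_2)$ with $\gamma>0$ small. Then $c_2<c_1=1$, and $b_2-b_1$ tends to a positive limit as $\gamma\to0$. Use the near blocks
$$B_1=(-\tau,1),\qquad B_2=(\tau b_2,0),\qquad Z=(-\tau(1+\gamma),1)$$
and the following laws.

| Client | Group 0 | Group 1 |
|---|---|---|
| 1 | $(1-2d)F_0^++dB_2+dF_0^-$ | $B_1$ |
| 2 | $B_2$ | $Z$ |

The clean vectors of $\mathcal P$ are given by $z(B_2)=z(Z)=r$ and $z(B_1)=1-2d+dr$, for $r\in[0,1]$. The derivative of their error with respect to $r$ is
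$$\tau\big[2\gamma w_2q_2-dw_1(1-q_1)(b_2-b_1)\big].$$
Choose $\gamma$ small enough, given $d$, that this is negative. The unique minimizer $z^\circ$ then has $r=1$. So $\mathrm{MD}(z^\circ)=-dT<0<\mathrm{MD}(f^*)$, and Lemma 10(iii) applies.

Each $z_j$ reverses only $B_j$ and has $\mathrm{MD}_j(z_j)\le0$. Direct evaluation gives
$$\mathrm{MD}(z_1)\ge1-\beta_1-d,\qquad \mathrm{MD}(z_2)\ge1-\alpha_2-2d,\qquad \mathrm{MD}(\underline z)\ge T-2d.$$
Since $X_i,Y_i\ge w_i$ for every $t$, we have
$$E\le1-\sum_iw_i\min(\alpha_i,\beta_i)=1-w_1\beta_1-w_2\alpha_2.$$
Lemma 11 now gives both (a) and (b). ∎

### A.5 Proof of Theorem 5

If all $q_i$ are equal, then $T=0$, and it suffices to make all feature laws identical.

Otherwise let $S=\{i:q_i<\bar q\}$. Both $S$ and $S^c$ are nonempty, and
$$T=\alpha(S)-\beta(S)=\beta(S^c)-\alpha(S^c).$$
Choose $\theta$ with $\max_{i\in S}q_i<\theta<\min_{i\notin S}q_i$. Use the near blocks $G=(\tau\theta,0)$ and $H=(-\tau(1-\theta),1)$, with the following laws.

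| Client | Group 0 | Group 1 |
|---|---|---|
| $i\in S$ | $G$ | $(1-d)F_1^++dF_1^-$ |
| $i\notin S$ | $dF_0^++(1-d)F_0^-$ | $H$ |

In the block model, $\mathrm{MD}_i(f^*)=d$ for all $i$, and $\mathrm{MD}(f^*)=T+d(1-T)$.

*The ensemble reaches zero.* Put $t=\tau\theta(1-\theta)$. Among the blocks, $h_{j,t}$ reverses only $H$ if $j\in S$, and only $G$ if $j\notin S$. Client $j$ has no mass on the block it reverses. After smoothing, $g_j(t)=d+O(\rho)>0$, so $h_{j,t'}$ is a local model for every $t'\in[0,t]$. Up to $O(\rho)$,
$$\mathrm{MD}(h_{j,t})=\begin{cases}d(1-T)-\alpha(S^c),&j\in S,\\ d(1-T)-\beta(S),&j\notin S.\end{cases}$$
Both values are negative for small $d$, while $\mathrm{MD}(f^*)>0$. By continuity, $\sum_jw_jh_{j,t'}$ has zero disparity for some $t'\in[0,t]$. It differs from $f^*$ only at scores of size $O(\tau)$, so its excess error is $O(\tau)$.

*LFT+FedAvg stays near $T$.* The clean vector with $z(G)=1-d$ and $z(H)=d$ lies in $\mathcal P$ and has excess error at most $\tau d$. By Lemma 10(i), the solution $f$ of (Avg) at any budget has $\mathrm{Exc}(\bar f)\le\tau d+O(\rho)$. Every block has $|s|\ge\tau\theta(1-\theta)$. Hence, in the block model,
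$$|\mathrm{MD}(\bar f)-\mathrm{MD}(f^*)|\le\frac{\mathbb E|\bar f-f^*|}{q_*}\le\frac{d+O(\rho/\tau)}{q_*\theta(1-\theta)}.$$
This bound is uniform over budgets. Taking $d$, then $\tau$, then $\rho$ small gives $D_{\rm Avg}\ge T-\delta$. ∎

### A.6 Arbitrary aggregators

For any ordering of the clients, define
$$\kappa=\frac12\sum_{i=2}^I\big[\min(\alpha_{i-1},\alpha_i)+\min(\beta_{i-1},\beta_i)\big]>0.$$
For equal sizes, ordering by $q_i$ gives $\kappa=1-\frac12(\max_i\alpha_i+\max_i\beta_i)$. This is at least $1-1/(Iq_*)$, and equals $1-1/I$ for equal proportions.

**Theorem 12 (Formal version of Theorem 7).** *For all $w,q$ and $\delta>0$, there are instances $\mathsf A,\mathsf B$ with logistic $\eta$ such that:*

*(i) the parameters $t_i(\varepsilon)$, and hence the models $f_i^\varepsilon$, agree on $\mathsf A$ and $\mathsf B$ for all $i,\varepsilon$;*

*(ii) on each instance, zero-budget LFT+FedAvg has disparity and excess error at most $\delta$;*

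*(iii) every classifier $f$ satisfies*
$$2\,\mathrm{Disp}_{\mathsf A}(f)+\mathrm{Disp}_{\mathsf B}(f)+\frac4{q_*}\mathrm{Exc}_{\mathsf A}(f)\ge\kappa-\delta.$$

Theorem 7 follows by the usual two-point argument. By (i), an aggregator has the same output law on both instances, so we may take expectations in (iii).

*Proof.* Choose $t\in(0,\infty)^I$ growing fast enough that both $b_i$ and $c_i$ strictly increase with $i$. Put
$$G_i=(\tau b_i,0),\qquad H_i=(-\tau c_i,1),\qquad G_{I+1}=F_0^+,\qquad H_{I+1}=F_1^-.$$
Give client $i$ the following laws, and smooth both models with the same $\rho$.

| Model | Group 0 | Group 1 |
|---|---|---|
| $\mathsf A$ | $\frac12G_i+\frac12G_{I+1}$ | $\frac12H_i+\frac12H_{I+1}$ |
| $\mathsf B$ | $\frac12G_i+\frac12G_{i+1}$ | $\frac12H_i+\frac12H_{i+1}$ |

(i) In both models $\mathrm{MD}_i(z_i)=0$, so $g_i(\tau t_i+\rho)\le0$ by Lemma 11. Also $g_i(0)=1-\rho>0$. For small $\rho$, the thresholds with parameters in $[0,\tau t_i+\rho]$ do not reach any block with index above $i$. The two versions of $g_i$ therefore agree on this interval, which determines every $t_i(\varepsilon)$.

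(ii) For a vector $z$, write $r_i=1-z(G_i)$ and $r_i'=z(H_i)$. Cleanness means $r_{I+1}=r_{I+1}'=0$.

In $\mathsf A$, the constraints then force $r_i=r_i'=1$ for all $i\le I$. In $\mathsf B$, they read
$$r_i+r_i'+r_{i+1}+r_{i+1}'=2.$$
Working down from $i=I$, they force $(r_i,r_i')$ to alternate between $(1,1)$ and $(0,0)$.

Each model thus has a unique clean vector in $\mathcal P$. It has $u_i=v_i=1/2$ for all $i$, so its disparity is zero. Its excess error is $O(\tau)$. Apply Lemma 10(ii).

(iii) For any vector $z$, put $R=\frac12\sum_{i\le I}[\alpha_i(1-r_i)+\beta_i(1-r_i')]$. Then
$$\mathrm{MD}_{\mathsf A}=R-\tfrac12(r_{I+1}+r_{I+1}'),\qquad \mathrm{MD}_{\mathsf B}=R-\tfrac12\sum_{i\le I}(\alpha_ir_{i+1}+\beta_ir_{i+1}').$$
For $2\le i\le I$ we have $\alpha_i(1-r_i)+\alpha_{i-1}r_i\ge\min(\alpha_{i-1},\alpha_i)$, and likewise for $\beta$ and $r'$. Dropping the other nonnegative terms gives
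$$2\,\mathrm{MD}_{\mathsf A}-\mathrm{MD}_{\mathsf B}\ge\kappa-(r_{I+1}+r_{I+1}').$$
In $\mathsf A$, the far blocks hold half of each group and have $|s|=1/2$. Hence
$$\mathrm{Exc}_{\mathsf A}\ge\tfrac{q_*}4(r_{I+1}+r_{I+1}').$$
Combine the last two inequalities at $z=\bar f$, and take $\rho$ small. ∎

## B Appendix: Hedged Ensemble analysis

*Proof of Theorem 8.* Here $h_{i,t}=h_t$ for all $i$, and $g=\frac1I\sum_ig_i$.

*The algorithm uses only the local models.* For $t$ between $0$ and $t_i(0)$,
$$g_i(t)=\operatorname{sign}(t_i(0))\cdot\min\{\varepsilon:|t_i(\varepsilon)|\le|t|\}.$$
This determines $g(0)$. If $t_->0$, then $t_-\le t_i(\gamma)\le t_i(0)$ for all $i$, so it also determines $m=g(t_-)$.

*Disparity.* For every $i$ we have $g_i(r_i)\le\gamma$, with equality if $r_i>0$. Recall also that $|g_i|\le1$ and $g(0)\ge0$.

If $t_->0$, then every $g_i(t_-)\ge\gamma$. So $m\ge0$ in all cases. A client with $r_i=t_-$ has $g_i(t_-)\le\gamma$, and hence $m\le\kappa+\gamma$.

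By monotonicity, $g(t_+)\le\gamma$. If $t_+>0$, a client with $r_i=t_+$ has $g_i(t_+)\ge0$, so $g(t_+)\ge-\kappa$. This also holds if $t_+=0$.

The choice of $\lambda$ gives $(1-\lambda)m=\lambda\kappa/2$. Therefore
$$\mathrm{Disp}(f)=\lambda\Big|\frac\kappa2+g(t_+)\Big|\le\frac{m\kappa}{2m+\kappa}+\gamma\le\frac\kappa3+2\gamma.$$
The last step holds because $m\mapsto m\kappa/(2m+\kappa)$ is increasing and concave, with value $\kappa/3$ and slope $1/9$ at $m=\kappa$.

*Accuracy.* For $t\ge0$, the rule $h_t$ differs from $f^*$ only where $|s|\le t/(1-\bar q)$ in group 0 and $|s|\le t/\bar q$ in group 1. So $\mathrm{Exc}(h_t)\le2t$, and hence $\mathrm{Exc}(f)\le2t_+$.

If $r_i>0$, apply (1) to $f^\circ$ with $t=r_i$. Since $\mathrm{MD}_i(f^\circ)=0$ and $g_i(r_i)=\gamma$, we obtain
$$r_i\gamma\le\mathrm{Exc}_i(f^\circ)\le I\,\mathrm{Exc}(f^\circ).$$
Thus $t_+\le I\,\mathrm{Exc}(f^\circ)/\gamma$, which completes the proof. ∎
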